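# Sharp Error Exponents for Prediction from Small Subsamples of Rough Product Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gaussian process emulators of large computer experiments often predict from a small subsample of the $n$ runs. We determine how accurate the best such subsample can be. Suppose that the responses are noise free, that the design is an independent uniform sample or a random Latin hypercube in a fixed dimension $d\ge2$, and that the correlation is a product of power exponential or Matérn factors with index $0<\alpha<2$. If the subsample size tends to infinity more slowly than any power of $n$, the smallest prediction variance is $n^{-2\alpha/(d+1)+o_p(1)}$. Nearest neighbors have exponent $\alpha/d$, and the complete data have exponent $\alpha$. The optimum is attained by a new subsampling plan that uses close pairs of runs and no covariance parameters. The lower bound holds for every selection rule and every Matérn smoothness. For subsamples of bounded size, lattice designs have exponent at most $\alpha/d$ at most targets, whereas specially constructed Latin hypercubes come arbitrarily close to $\alpha$ when $\alpha<2$.

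*Key words and phrases:* Computer experiment; Fixed-domain asymptotics; Kriging; Latin hypercube design; Screening effect; Subsampling.

## 1. Introduction

A Gaussian process (GP) emulator turns the runs of a computer experiment into predictions with error bars. When the runs are too many for exact kriging, a common remedy is to predict from a subsample. This raises two questions: which runs should be kept, and how much uncertainty must be added by discarding the rest?

Existing methods are of two kinds. The first selects the subsample without reference to the prediction site. He and Hung (2022), building on Zhao, Amemiya and Hung (2018), average over blocks chosen by Latin hypercube designs (LHDs). Their theory uses increasing-domain asymptotics. In a simulation with exponential correlation their method outperforms a local GP, and they ask what better space-filling designs would achieve.

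The second kind selects a subsample for each site, either by distance (Vecchia (1988), Datta et al. (2016)) or by greedy variance reduction (Gramacy and Apley (2015), Sung, Gramacy and Haaland (2018), Huan et al. (2023)). The greedy searches stand in for an intractable minimization of the kriging variance over all subsamples of a given size.

Theoretical support for small subsamples comes mainly from the screening effect (Stein (2002), Schäfer, Katzfuss and Owhadi (2021)); see Allison, Maciazek and Stephenson (2026) for noisy regression. This theory does not give rates for noise-free data with the product correlations used in computer experiments. Stein (2011) shows that screening can fail for the product exponential correlation: a distant *pair* of observations reduces the variance by a constant factor. For product correlations, sparse grids and random points are known to give full-data exponents that do not depend on the dimension (Smolyak (1963), Plumlee (2014), Krieg and Ullrich (2021)). We know of no result that identifies the rate of the best small subsample of scattered data.

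We find this rate on a fixed domain. The table lists the exponent $a$ in the prediction variance $n^{-a+o(1)}$, for fixed $d\ge2$ and $0<\alpha<2$. The exponential correlation has $\alpha=1$. "Small" means that the size $N$ satisfies $N\to\infty$ and $N=n^{o(1)}$.

| Design | Data used | Exponent |
|---|---|---|
| Uniform sample or random LHD | small set of nearest neighbors | $\alpha/d$ |
| Uniform sample or random LHD | **best small subsample** | $2\alpha/(d+1)$ |
| Uniform sample or random LHD | all runs | $\alpha$ |
| Any lattice | best bounded subsample | at most $\alpha/d$, at most targets |
| LHD of Theorem 6 | bounded subsample | arbitrarily close to $\alpha$ |

The second row is the main result. For large $d$, optimal selection nearly doubles the nearest-neighbor exponent. Yet every small subsample of a random design suffers a curse of dimensionality that the complete data escape.

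Section 2 describes the model and the subsampling plan. Section 3 gives the matching bounds and their consequences for prediction intervals, subsample averaging and sparse precision matrices. Section 4 treats structured designs, and Section 5 concludes. All proofs are in the Supplementary Material below.

## 2. Prediction by pair subsampling

### 2.1 Gaussian process models and small subsamples

Fix $d\ge2$. On $\Omega=[0,1)^d$, let
$$Y(x)=\beta_0+x^T\beta+Z(x),\qquad \operatorname{cov}\{Z(x),Z(y)\}=\sigma^2\prod_{j=1}^d\psi_j(x_j-y_j),$$
where $Z$ is a centered GP. We assume that, for some $\alpha>0$, each correlation function $\psi_j$ has a spectral density $f_j$ with
$$c(1+|\omega|)^{-1-\alpha}\le f_j(\omega)\le C(1+|\omega|)^{-1-\alpha}.\tag{2.1}$$
This covers $\psi_j(t)=\exp(-|t|^\alpha/\theta_j)$ for $\alpha<2$, and the Matérn correlation of any smoothness $\nu=\alpha/2$. It excludes the Gaussian correlation.

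The design $X=\{x^1,\dots,x^n\}$ is independent of $Z$. A *random design* is one of the following:

- a *uniform sample*, whose points are independent and uniform on $\Omega$;
- a *random LHD* (McKay, Beckman and Conover (1979)), with $x^i_j=\{\pi_j(i)+U_{ij}\}/n$. The $\pi_j$ are uniform permutations of $\{0,\dots,n-1\}$, the $U_{ij}$ are uniform on $[0,1)$, and all are independent.

Let $v(x\mid S)$ be the conditional variance of $Z(x)$ given $Z$ on $S$. Our object of study is
$$V_N(x)=\min\{v(x\mid S):S\subset X,\ |S|\le N\}.$$

We write $E_Z$ for expectation with the design held fixed, and $\|A\|=(E_ZA^2)^{1/2}$. Positive constants $c,C$ may depend on $d$, the model and quantities declared fixed, but not on $n$ or $x$.

### 2.2 Pair subsampling

Fix a target $x$. Let $D_j(s,t)$ be the change in $Y$ when coordinate $j$ moves from $s$ to $t$ and the other coordinates stay at those of $x$. The error of the nearest neighbor is approximately a sum of $d$ such increments. Under a product correlation, a short increment changes little when it is displaced sideways. It can therefore be measured by a close pair of runs at some distance from $x$. The mismatch of the pair creates shorter increments, which can be measured farther away still.

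Choose a power of two $M$ with $(\log n)^2\le M\le n$. Let $\rho$ and $h$ be the smallest integer powers of two with
$$\rho\ge n^{-1/d}\log n,\qquad h\ge Mn^{-2/(d+1)}\log n.$$

**Step 1:** *Let $p^0$ be a design point nearest to $x$ in the maximum norm. Set $\hat Y(x)=Y(p^0)$ and $\ell=\rho$. Start a list with the $d$ increments $D_j(p^0_j,x_j)$.*

**Step 2:** *If $\ell\le h$, stop. Otherwise put $\delta=\ell/M$. For each listed increment $D_j(s,t)$, find design points $p,q$ such that*

- *$p_j$ and $q_j$ lie in the dyadic intervals of length $\delta$ that contain $s$ and $t$, respectively;*
- *for each $i\ne j$, $p_i$ and $q_i$ share a dyadic interval of length $\delta$ inside the dyadic interval of length $h/\ell$ that contains $x_i$.*

*Add $Y(q)-Y(p)$ to $\hat Y(x)$, and replace $D_j(s,t)$ by the $d+1$ increments $D_j(s,p_j)$, $D_j(q_j,t)$ and $D_i(q_i,p_i)$, $i\ne j$. If no such pair exists, drop the increment.*

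**Step 3:** *Replace $\ell$ by $\ell/M$ and return to Step 2.*

Only the endpoints of listed increments are stored. The predictor has integer weights that sum to one and involve no model parameters.

The pairs can be tabulated in advance. At each scale, inspect the $2M+1$ nearest $\delta$-cubes along each axis from every occupied $\delta$-cube. This takes $O(nM\log n)$ dictionary operations in total, after which each pair costs one lookup.

### 2.3 Two constructions of prediction intervals

The selection ignores the responses. With known parameters, the usual kriging interval on the selected subsample therefore has exact coverage. With unknown parameters, we use split conformal calibration (Vovk, Gammerman and Shafer (2005)).

**Definition 1 (Held-out interval).** Fix integers $1\le r\le m$. Hold out the last $m$ runs and build $\hat Y$ from the others. The interval is $\hat Y(x)\pm e_{(r)}$, where $e_{(r)}$ is the $r$th smallest absolute error on the held-out runs.

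## 3. Theoretical properties and comparisons

We begin with the accuracy of pair subsampling.

**Theorem 1.** *Let $0<\alpha<2$, let the design be random, and put $B=(d+1)^{\log n/\log M}$. For large $n$, with probability at least $1-e^{-c(\log n)^2}$, the following holds for all $x\in\Omega$. The predictor uses at most $2B$ runs, and*
$$E_Z\{Y(x)-\hat Y(x)\}^2\le CB^2(M\log n)^\alpha\,n^{-2\alpha/(d+1)}.$$
*The constants do not depend on $M$.*

If $M$ is a small power of $n$, a bounded number of runs comes arbitrarily close to the exponent $2\alpha/(d+1)$. If $\log M\asymp\sqrt{\log n}$, both the subsample size and the excess factor are $e^{O(\sqrt{\log n})}$.

The next theorem shows that no selection rule does better. It holds for every smoothness.

**Theorem 2.** *Let $\alpha>0$, let the design be random, and fix $x\in\Omega$ and $\eta>0$.*

*(i) There is a constant $C$ such that, with probability tending to one,*
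$$V_N(x)\ge(2N)^{-C}\,n^{-2\alpha/(d+1)-\eta}\qquad\text{for all }N\ge1.$$

*(ii) For each fixed $N$, with probability tending to one,*
$$V_N(x)\ge n^{-2\alpha N/\{(d+1)N+d-1\}-\eta}.$$

We now compare the optimum with nearest neighbors and with the complete data.

**Theorem 3.** *Let $0<\alpha<2$, let the design be random, and fix $x\in\Omega$. Suppose that $N\to\infty$ and $N=n^{o(1)}$. Let $S_N$ be the $N$ nearest neighbors of $x$ in a fixed norm. Then*
$$v(x\mid S_N)=n^{-\alpha/d+o_p(1)},\qquad V_N(x)=n^{-2\alpha/(d+1)+o_p(1)},\qquad v(x\mid X)=n^{-\alpha+o_p(1)}.$$
*For uniform samples, the last statement holds for every $\alpha>0$.*

The full-data exponent is essentially known, and we prove it only for completeness. The first statement implies that any search confined to the $n^{o(1)}$ nearest candidates loses a power of $n$ against pair subsampling.

In the plane, the bound for fixed $N$ is also sharp when $N$ is odd.

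**Theorem 4.** *Let $d=2$ and $0<\alpha<2$, let the design be random, and fix $x$ and an odd $N$. Then $V_N(x)=n^{-2\alpha N/(3N+1)+o_p(1)}$.*

Thus three well-chosen runs have exponent $3\alpha/5$, while $n^{o(1)}$ nearest neighbors have exponent $\alpha/2$.

The bounds also identify the order of the shortest valid prediction interval.

**Corollary 1.** *(i) Let $\alpha>0$, let the design be random, and let $x$ be fixed or drawn independently. Suppose that an interval $\mathcal I$ is computed from the design and at most $n^{o(1)}$ responses, which may be chosen adaptively. For every $\eta>0$,*
$$P\{Y(x)\in\mathcal I,\ |\mathcal I|\le n^{-\alpha/(d+1)-\eta}\}\to0.$$

*(ii) Let $\alpha<2$, let the design be a uniform sample, and let $x$ be an independent uniform point. Take $\log M\asymp\sqrt{\log n}$. The held-out interval reads $n^{o(1)}$ responses, has unconditional coverage exactly $r/(m+1)$, and has length at most $n^{-\alpha/(d+1)+o_p(1)}$.*

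One might hope to escape the lower bound by averaging many subsample predictors, in the spirit of He and Hung (2022). The exponent can then at most double.

**Corollary 2.** *Let $\alpha>0$, let the design be random, and fix $x$. Let $\bar\mu$ be a convex combination of any number of kriging predictors, each using the true parameters and at most $N=n^{o(1)}$ runs. The subsamples and weights may depend on $x$ and the design, but not on the responses. Then*
$$E_Z\{Y(x)-\bar\mu\}^2\ge V_N(x)^2/\sigma^2\ge n^{-4\alpha/(d+1)-o_p(1)}.$$

For $d\ge4$, this falls short of the exponent $\alpha$. Sparse approximations of the precision matrix meet a related barrier.

**Corollary 3.** *Let $\alpha>0$, and let $\Sigma$ be the covariance matrix on a uniform sample. Let $N=n^{o(1)}$ and $\eta>0$. With probability tending to one, every symmetric positive definite $Q$ with at most $nN$ nonzero entries satisfies*
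$$\lambda_{\max}(Q\Sigma)/\lambda_{\min}(Q\Sigma)\ge n^{\alpha(d-1)/(d+1)-\eta}.$$

This covers Vecchia approximations of the response vector with conditioning sets of size $n^{o(1)}$, under any ordering and any choice of those sets.

## 4. Structured Latin hypercube designs

A *lattice design* is a translate, modulo one, of a subgroup of order $n$ of $\mathbb R^d/\mathbb Z^d$. Good lattice point LHDs are examples. Although such designs can fill space very well, they give bounded subsamples no better exponent than $\alpha/d$.

**Theorem 5.** *Let $\alpha>0$. There is a constant $C$ such that, for every lattice design, every $N\ge1$ and every $\epsilon\in(0,1)$,*
$$V_N(x)\ge\epsilon^2e^{-CN}n^{-\alpha/d}$$
*for all $x$ outside a set of volume at most $\epsilon$.*

The Latin property itself is not the obstacle.

**Theorem 6.** *Let $0<\alpha<2$, fix an integer $R\ge1$, and put $N=2^d(2d)^R$. For all large $n$, one can prescribe $o(n)$ rows of an $n$-run LHD so that every completion satisfies*
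$$\sup_{x\in\Omega}V_N(x)\le Cn^{-\alpha R/(R+2d)}.$$

## 5. Conclusion

For rough product correlations on random designs, the best small subsample has variance exponent $2\alpha/(d+1)$, and pair subsampling attains it. Regularity of the design need not help. Lattices have a smaller exponent than random LHDs, while an LHD with a few planted rectangles has a larger one.

The results are asymptotic with $d$ fixed. The constants can be large, and we make no claim about finite-sample performance.

Three questions remain open here. First, for $\alpha\ge2$ we have proved the lower bound but not its sharpness. Second, we have not determined the best rate when $N$ is a power of $n$. This range includes the unthinned block subsamples of He and Hung (2022). Third, we do not know whether the exponent in Corollary 2 can be attained.

## Supplementary Material

### Appendix A: Three lemmas

A *cell* is a cube of the regular partition of $\Omega$ into $G^d$ cubes.

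**Lemma 1.** *Let the design be random and $n$ large.*

*(i) Any $m\le n/2$ rows have joint density at most $2^{dm}$.*

*(ii) Let $G\le n/(\log n)^2$ and $c_0=2^{-d-5}$. The design can be coupled, independently of $Z$, with a Poisson process $\Pi$ of intensity $c_0n$ on $\Omega$ so that the following holds with probability at least $1-e^{-c(\log n)^2}$. Every cell that meets $\Pi$ also meets $X$, and for a uniform sample $\Pi\subset X$.*

*Proof.* In one column of an LHD, $m$ entries have joint density at most $\prod_{i<m}n/(n-i)\le2^m$. This gives (i).

For (ii), let $\xi_1,\xi_2,\dots$ be independent uniform points. Let $\Pi$ be an initial segment of this sequence whose length is an independent Poisson variable with mean $c_0n$. For a uniform sample, take $x^i=\xi_i$.

For an LHD, generate the first $\lfloor n/8\rfloor$ rows in order. Each grid interval of length $1/G$ contains between $n/G-2$ and $n/G$ whole strata of length $1/n$. The number of these that the rows use is hypergeometric with mean at most $n/(8G)$. Chernoff's bound applies to this law (Hoeffding (1963)), so the number exceeds $n/(4G)$ with probability at most $e^{-n/(24G)}$. There are $dG$ intervals.

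Until such an excess occurs, each coordinate of the next row falls in any given interval with conditional probability at least $1/(2G)$. The coordinates are conditionally independent. The cell of the row can therefore be generated by tossing an independent coin with success probability $2^{-d}$ and, on success, taking the cell of the next unused $\xi_i$. The number of successes exceeds $|\Pi|$ except with probability $e^{-cn}$. ∎

For $\ell\in(0,1]^d$, call $p$ and $q$ *$\ell$-near* if $|p_j-q_j|\le\ell_j$ for all $j$.

**Lemma 2.** *Let $\alpha>0$, let $T$ be finite, and let $s^2=\operatorname{var}\sum_{p\in T}w_pZ(p)$.*

*(i) Let $I\subset T$ be nonempty, with no two of its points $\ell$-near. Let $J$ be the set of points of $T\setminus I$ that are $\ell$-near a point of $I$. Then*
$$s^2\ge\frac{c(\ell_1\cdots\ell_d)^\alpha}{|I|}\Big(\sum_{p\in I}|w_p|-\sum_{q\in J}|w_q|\Big)_+^2 .$$

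*(ii) For all $j$ and $\omega\in\mathbb R$, $\ |\sum_pw_pe^{\mathrm i\omega p_j}|^2\le C|T|(1+|\omega|)^\alpha s^2$.*

*Proof.* Take a smooth probability density $\varphi$ supported in $(-1/2,1/2)$. Put $\upsilon=\prod_j\ell_j$ and
$$F(u)=\sum_pw_p\prod_j\varphi\{(u_j-p_j)/\ell_j\}.$$
Since $\ell_j\le1$, we have $\ell_j^{1+\alpha}|\hat\varphi(\ell_j\omega)|^2\le C(1+|\omega|)^{-1-\alpha}$. Plancherel's identity and (2.1) give
$$s^2\ge c\,\upsilon^{\alpha-1}\int_{\mathbb R^d}F^2.\tag{A.1}$$

The bumps centered in $I$ have disjoint supports, of total volume at most $|I|\upsilon$. The only other bumps that meet them are centered in $J$. The integral of $|F|$ over these supports is thus at least $\upsilon(\sum_I|w_p|-\sum_J|w_q|)$. The Cauchy–Schwarz inequality and (A.1) give (i).

For (ii), take $\ell_j=1/(1+|\omega|)$ and all other $\ell_i=1$. Then
$$\cos(1/2)\,\upsilon\,\Big|\sum_pw_pe^{\mathrm i\omega p_j}\Big|\le\Big|\int F(u)e^{\mathrm i\omega u_j}du\Big|\le\Big(|T|\upsilon\int F^2\Big)^{1/2},$$
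and (A.1) applies again. ∎

Taking $I=\{x\}$ in (i) gives
$$v(x\mid S)\ge c\min_{p\in S}|p_1-x_1|^\alpha.\tag{A.2}$$

**Lemma 3.** *Let $\alpha<2$. Then $\|D_j(s,t)\|\le C|t-s|^{\alpha/2}$. If $|p-q|_\infty\le a$ and both points are within $b$ of $x$ in the maximum norm, then*
$$e(p,q):=\sum_iD_i(p_i,q_i)-\{Y(q)-Y(p)\}\quad\text{satisfies}\quad\|e(p,q)\|\le C(ab)^{\alpha/2}.$$

*Proof.* By (2.1), $1-\psi_j(t)\le C|t|^\alpha$, which gives the first claim.

For the second, move from $p$ to $q$ one coordinate at a time. In each resulting increment, move the other coordinates to those of $x$, again one at a time. This writes $e(p,q)$ as a sum of $d(d-1)$ mixed second differences. Each annihilates the linear mean and has variance $4\sigma^2\{1-\psi_i(a')\}\{1-\psi_k(b')\}$, with $|a'|\le a$ and $|b'|\le b$. ∎

### Appendix B: Proof of Theorem 1

For large $n$ we have $\rho\le1$, $\rho^2\le h$ and $\rho/M\le n^{-1/d}$. Apply Lemma 1(ii) with $G=M/h\le n^{2/3}$. Every dyadic cube used below is a union of cells.

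*The pairs exist.* A dyadic cube of side $\rho$ misses $\Pi$ with probability at most $e^{-c_0(\log n)^d}$.

Now fix a scale $\ell\in(h,\rho]$, and put $\delta=\ell/M$ and $r=h/\ell$, so that $\delta\le r<1$. Fix a coordinate $j$, dyadic intervals $I,I'$ of length $\delta$, and a dyadic cube $Q$ of side $r$ in the other coordinates.

The cube $Q$ has $(r/\delta)^{d-1}$ dyadic subcubes $Q'$ of side $\delta$. Since $n\delta^d\le1$, both $I\times Q'$ and $I'\times Q'$ meet $\Pi$ with probability at least $cn^2\delta^{2d}$. These events are independent over $Q'$, and
$$(r/\delta)^{d-1}n^2\delta^{2d}=n^2h^{d-1}\ell^2M^{-d-1}\ge n^2(h/M)^{d+1}\ge(\log n)^{d+1}.$$
Hence no $Q'$ succeeds with probability at most $e^{-c(\log n)^{d+1}}$.

There are only polynomially many $\rho$-cubes and choices of $(\ell,j,I,I',Q)$. With the stated probability, therefore, $|p^0-x|_\infty\le\rho$ and every search in Step 2 succeeds, for all $x$.

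*The error.* We claim that at scale $\ell$ every listed increment $D_j(s,t)$ has $|s-t|\le\ell$, with $s$ and $t$ within $r=h/\ell$ of $x_j$. This holds initially because $\rho\le h/\rho$.

If it holds at scale $\ell$, the selected points satisfy $|p-q|_\infty\le2\ell$ and lie within $r+\delta\le2r$ of $x$. The new increments have length at most $\ell/M$, and $2r\le h/(\ell/M)$. The claim follows by induction.

Steps 1 and 2 correspond to the identities
$$Y(x)=Y(p^0)+\sum_jD_j(p_j^0,x_j)-e(p^0,x),$$
$$D_j(s,t)=Y(q)-Y(p)+D_j(s,p_j)+D_j(q_j,t)+\sum_{i\ne j}D_i(q_i,p_i)+e(p,q).$$
By Lemma 3, every $e$ term has norm at most $Ch^{\alpha/2}$, because $\rho^2\le h$ and $\ell r=h$. The same bound holds for each increment left at the end.

Let $J$ be the number of rounds. If $J\ge1$, then $\rho M^{1-J}>h\ge M/n$, so $J\le\log n/\log M$. The algorithm selects $(d+1)^J-1$ pairs and leaves $d(d+1)^J$ increments. It therefore uses at most $2B$ runs, and $\|Y(x)-\hat Y(x)\|\le CBh^{\alpha/2}$. ∎

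### Appendix C: Proof of Theorem 2

An accurate predictor must cancel its weights in thin boxes of every shape. We show that this requires more coincidences among coordinates than a random design contains. The outline resembles unique-neighbor arguments in coding and sparse recovery (Sipser and Spielman (1996), Berinde et al. (2008)). The sharp exponent comes from Lemma 4.

In this appendix $h\in(0,1)$ is a free parameter. Define the *closeness* vector $\gamma(p,q)\in[0,1]^d$ by
$$h^{\gamma_j(p,q)}=\max(h,|p_j-q_j|).$$
For a nonnegative vector $a$, write $|a|=\sum_ja_j$, and let $\Delta=\{a\ge0:|a|=1\}$. Vector inequalities are coordinatewise. For a finite set $T$, we use the following terms.

- Distinct points $p,q$ are *adjacent* if $|\gamma(p,q)|\ge1$. Connectedness refers to this graph.
- A point $p$ is *covered in $T$* if, for each $a\in\Delta$, some $q\in T\setminus\{p\}$ has $\gamma(p,q)\ge a$.
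- $W(T)=\sum_jW_j(T)$, where $W_j(T)$ is the largest weight of a spanning tree of the complete graph on $T$ with edge weights $\gamma_j$.

**Lemma 4.** *If $T$ is connected and has $k\ge2$ points, of which $k'$ are covered, then*
$$W(T)\ge k-1+\tfrac12(d-1)k'.$$

*Proof.* Decompose the adjacency graph into its biconnected components $H$, counting each bridge as a component. Every edge lies in one component, and $\sum_H(|H|-1)=k-1$.

By the $st$-numbering theorem (Lempel, Even and Cederbaum (1967)), the vertices of each $H$ can be ordered so that all but the first have an earlier neighbor and all but the last have a later neighbor.

If $p\in H$ is not first, attach to $p$ the coordinatewise maximum of $\gamma(p,q)$ over earlier $q\in H$. If $p$ is not last, attach the corresponding maximum over later $q\in H$. This produces $2(k-1)$ vectors $u$, each with $|u|\ge1$.

Fix $j$. In each $H$, join every vertex but the first to an earlier vertex that attains its $j$th maximum. This gives a spanning tree on each $H$, and these trees together form a spanning tree on $T$. The same holds for later vertices. Hence
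$$\sum_u|u|\le2W(T).\tag{C.1}$$

Let $p$ be covered, with attached vectors $u^1,\dots,u^r$. Any $q$ with $\gamma(p,q)\ge a\in\Delta$ is adjacent to $p$, so it shares a component with $p$. The nonempty closed sets $F_s=\{a\in\Delta:a\le u^s\}$ therefore cover $\Delta$. Since $\Delta$ is connected, they can be numbered so that each $F_s$ with $s\ge2$ meets an earlier one.

Put $z^s=u^1\vee\dots\vee u^s$. Then $|z^{s-1}\wedge u^s|\ge1$, so
$$|z^s|=|z^{s-1}|+|u^s|-|z^{s-1}\wedge u^s|\le|z^{s-1}|+|u^s|-1.$$
Also $|z^r|=d$, because $\Delta$ contains the unit vectors. Thus $\sum_s(|u^s|-1)\ge d-1$.

Summing over all points gives $\sum_u|u|\ge2(k-1)+(d-1)k'$. Now use (C.1). ∎

**Lemma 5.** *Fix $\epsilon\in(0,1)$ and $b>0$, and let $h=n^{-b}$. For a random design, with probability tending to one, every set $T$ made of $x$ and $m$ design points, with $1\le m\le n^{\epsilon/(4d)}$, satisfies $bW(T)<(1+\epsilon/2)m$.*

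*Proof.* For any $q$, we have $\int_0^1h^{-\gamma_j(p,q)}dp_j\le2+2\log(1/h)$.

Fix $m$ rows and one spanning tree for each coordinate, rooted at $x$. Use Lemma 1(i) and integrate out the leaves successively. There are at most $n^m$ choices of rows and $(m+1)^{d(m-1)}$ choices of trees, so
$$E\sum_{|T|=m+1}h^{-W(T)}\le\Big[n\{2(m+1)(2+2b\log n)\}^d\Big]^m\le n^{(1+0.3\epsilon)m}$$
for large $n$. A violating set contributes at least $n^{(1+\epsilon/2)m}$ to this sum. By Markov's inequality, one exists with probability at most $\sum_{m\ge1}n^{-\epsilon m/5}\to0$. ∎

The next lemma handles weights of arbitrary size.

**Lemma 6.** *Fix $\kappa\in(0,1]$ and an integer $R\ge1$. Let $x\notin S$ and $|S|\le N$. Suppose that every connected $T\subset S\cup\{x\}$ containing $x$ has at least $\kappa|T|$ points that are not covered in $T$. Then*
$$v(x\mid S)\ge c(N+1)^{-C}h^{\alpha(1+d/R)},$$
*where $c$ and $C$ do not depend on $h$, $N$ or $S$.*

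*Proof.* A *shape* is a vector $a\in\{0,1/R,\dots,1\}^d$ with $1\le|a|\le1+d/R$. Call $p$ *$a$-isolated in $T$* if no other point of $T$ is $\ell$-near $p$, where $\ell_j=h^{a_j}$.

If $a'\in\Delta$ witnesses that $p$ is not covered, rounding $a'$ upward gives a shape for which $p$ is isolated. Put $\tau=\kappa/\{2(R+1)^d\}$. Each $T$ in the hypothesis then has at least $2\tau|T|$ points that are isolated for one common shape.

Write the kriging error as $\sum_{p\in S\cup\{x\}}w_pZ(p)$, with $w_x=1$. Put $K=16/\tau$ and $t_i=K^{-i}$ for $i\ge0$. Let $T_i$ be the connected component of $x$ in $\{p:|w_p|\ge t_i\}$, and let $k_i=|T_i|$. The sets $T_i$ increase with $i$.

Choose $i$ to maximize $k_i(1+\tau)^{-i}$. Then $(1+\tau)^i\le N+1$, and
$$t_i\ge(N+1)^{-C},\qquad k_{i+s}\le(1+\tau)^sk_i\quad(s\ge0).$$

For some shape $a$, at least $2\tau k_i$ points are $a$-isolated in $T_{i+1}$. At most $\tau k_i$ of them lie outside $T_i$. Let $I$ be the set of those inside $T_i$, so that $|I|\ge\tau k_i$. Define $J$ as in Lemma 2(i).

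Any $q\in J$ lies outside $T_{i+1}$. It is adjacent to a point of $T_i$, because $|a|\ge1$. Consequently $|w_q|<t_{i+1}$, and $q\in T_{i+s+1}$ whenever $|w_q|\ge t_{i+s+1}$. Therefore
$$\sum_{q\in J}|w_q|\le\sum_{s\ge1}t_{i+s}k_{i+s+1}\le t_ik_i\sum_{s\ge1}2^{s+1}K^{-s}\le\frac{8t_ik_i}{K}\le\frac{t_i|I|}2.$$
Since $\sum_I|w_p|\ge t_i|I|$, Lemma 2(i) gives $v(x\mid S)\ge c\,t_i^2h^{\alpha|a|}$. ∎

*Proof of Theorem 2.* Almost surely $x\notin X$. Note that the single point of $T=\{x\}$ is not covered.

(i) Apply Lemma 5 with $b=2(1+\epsilon)/(d+1)$. If $T\ni x$ is connected and has $m+1$ points, with $1\le m\le n^{\epsilon/(4d)}$, Lemma 4 gives
$$m+\tfrac12(d-1)k'\le W(T)<\tfrac12(1-\epsilon/4)(d+1)m.$$
Thus $k'<(1-\epsilon/4)m$, and Lemma 6 applies with $\kappa=\epsilon/4$. Choose $\epsilon$ and $R$ so that $\alpha b(1+d/R)\le2\alpha/(d+1)+\eta$. This proves the claim for $N\le n^{\epsilon/(4d)}$.

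By (A.2), $v(x\mid X)\ge cn^{-2\alpha}$ with probability at least $1-2/n$. Increasing $C$ therefore covers all larger $N$.

(ii) Take $b=2N(1+\epsilon)/\{(d+1)N+d-1\}$. Suppose that a connected $T\ni x$ has $m+1$ points, all covered, with $1\le m\le N$. Lemma 4 gives
$$bW(T)\ge\tfrac b2\{(d+1)m+d-1\}\ge(1+\epsilon)m,$$
which Lemma 5 excludes. Apply Lemma 6 with $\kappa=1/(N+1)$, small $\epsilon$ and large $R$. ∎

### Appendix D: Proofs of Theorems 3 and 4

*Proof of Theorem 3.* The statement for $V_N$ follows from Theorem 2(i) and from Theorem 1 with $M$ an arbitrarily small power of $n$. For the other two statements, fix a small $\eta>0$.

*Nearest neighbors.* By Appendix B, with probability tending to one, every dyadic $\rho$-cube meets $X$. Then $v(x\mid S_N)\le C\rho^\alpha$, and $S_N$ lies within $r=n^{-1/d+\eta}$ of $x$.

The box centered at $x$ with half-sides $(n^{-1/d-d\eta},r,\dots,r)$ contains on average at most $2^dn^{-\eta}$ design points. When it is empty, (A.2) gives $v(x\mid S_N)\ge cn^{-\alpha/d-\alpha d\eta}$.

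*Complete data.* The lower bound follows from (A.2). For the upper bound we use repeated Monte Carlo correction, as in Krieg (2019).

Put $k=\lfloor\alpha/2\rfloor+1$. Let $P_l$ be the orthogonal projection of $L^2[0,1)$ onto piecewise polynomials of degree below $k$ on dyadic intervals of length $2^{-l}$, and let $P_{-1}=0$. The kernel $P_l(s,\cdot)$ is bounded by $C2^l$ and is supported on the interval containing $s$.

By Taylor's formula, the measure $\delta_s-P_l(s,\cdot)$ has Fourier transform at most $C\min\{1,(2^{-l}|\omega|)^k\}$ in modulus. By (2.1), its variance under $\psi_j$ is at most $C2^{-\alpha l}$.

Choose $L$ with $n^{1-\eta}/2<2^L\le n^{1-\eta}$, and define the orthogonal projection
$$\mathcal P=\sum_{l_1+\dots+l_d\le L}\ \bigotimes_j(P_{l_j}-P_{l_j-1}).$$
The unrestricted sum reproduces $Z(y)$ in mean square, and variances of product measures factorize. Hence, uniformly in $y$,
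$$\|Z(y)-\mathcal PZ(y)\|\le CL^d2^{-\alpha L/2},\qquad \int|\mathcal P(y,\cdot)|\le CL^d,\qquad\int\mathcal P(y,\cdot)^2\le CL^d2^L.$$

Apply Lemma 1(ii) with $G=2^L$. On its event, each $\xi\in\Pi$ has a design point $\xi^*$ with $\mathcal PZ(\xi^*)=\mathcal PZ(\xi)$. For a uniform sample, take $\xi^*=\xi$. For $\alpha<2$, use the fact that $\mathcal PZ$ is constant on cells.

Split $\Pi$ into $J=\lceil2(\alpha+2)/\eta\rceil$ independent processes $\Pi_s$ of intensity $\lambda=c_0n/J$. Put $g_0=\mathcal P(x,\cdot)$, and define
$$w_\xi=g_{s-1}(\xi)/\lambda\quad(\xi\in\Pi_s),\qquad g_s=g_{s-1}-\sum_{\xi\in\Pi_s}w_\xi\,\mathcal P(\xi,\cdot).$$
Since $\mathcal Pg_{s-1}=g_{s-1}$, the conditional mean of $g_s$ is zero. The Poisson mean and variance formulas give, for large $n$,
$$E\!\int g_s^2\le n^{-\eta/2}E\!\int g_{s-1}^2,\qquad E\!\int|g_s|\le CL^d\,E\!\int|g_{s-1}|.$$
Thus $E\int g_J^2\le n^{-\alpha-1}$ and $E\sum_\xi|w_\xi|\le(\log n)^C$.

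Finally, $\mathcal PZ(x)=\sum_\xi w_\xi\mathcal PZ(\xi)+\int g_JZ$, so
$$\Big\|Z(x)-\sum_\xi w_\xi Z(\xi^*)\Big\|\le CL^d2^{-\alpha L/2}\Big(1+\sum_\xi|w_\xi|\Big)+\sigma\Big(\int g_J^2\Big)^{1/2}.$$
Markov's inequality completes the proof, since $\eta$ is arbitrary. ∎

*Proof of Theorem 4.* The lower bound is Theorem 2(ii).

For the upper bound, let $h$ be the smallest power of four with $h\ge n^{-2N/(3N+1)}\log n$, and apply Lemma 1(ii) with $G=1/h$. The dyadic square of side $\sqrt h$ containing $x$ has $K=h^{-1/2}$ rows and $K$ columns of cells, which we call *lines*. With $b=nh^{3/2}$, both $b$ and $b^N/K$ tend to infinity.

Split $\Pi$ into $N$ independent processes $\Pi_i$ of equal intensity. Let $A_0$ consist of the column of $x$. Let $A_i$ be the set of lines that cross a line of $A_{i-1}$ in a cell meeting $\Pi_i$.

Given the past, each of the $K$ eligible lines joins $A_i$ independently with probability $1-\exp(-cb|A_{i-1}|/K)$. By induction and Chebyshev's inequality, $|A_i|\ge c\min(K,b^i)$ with probability tending to one. The row of $x$ then belongs to $A_N$ with probability at least $1-\exp\{-c\min(b,b^N/K)\}-o(1)$.

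We obtain a cycle $x=p^0,p^1,\dots,p^N,p^0$, with $p^1,\dots,p^N\in X$, whose consecutive points share alternately a column and a row. We may take $Y=Z$. By Lemma 3,
$$Z(p^i)=Z(x)+D_1(x_1,p^i_1)+D_2(x_2,p^i_2)$$
up to an error of norm at most $Ch^{\alpha/2}$. In $\sum_{i=0}^N(-1)^iZ(p^i)$, the terms $Z(x)$ cancel, and the $D$ terms pair off into increments of length at most $h$. Hence $V_N(x)\le Ch^\alpha$. ∎

### Appendix E: Proofs of the corollaries

*Corollary 1.* For (i), condition on $x$, the design and any auxiliary randomness. The event that a given sequence of sites $S$ is read depends only on the responses at $S$. Given everything read, $Y(x)$ is therefore normal with variance $v(x\mid S)\ge V_N(x)$. This is the standard adaptivity argument for Gaussian measures (Traub, Wasilkowski and Woźniakowski (1988)).

An interval of length $\lambda$ thus has conditional coverage at most $\lambda/\{2\pi V_N(x)\}^{1/2}$. Apply Theorem 2(i).

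For (ii), the $m$ held-out absolute errors and the absolute error at $x$ are exchangeable. They are almost surely distinct, because (2.1) makes the covariance strictly positive definite. The rank of the error at $x$ is therefore uniform, which gives the coverage. Theorem 1 and Markov's inequality bound the length. ∎

*Corollary 2.* The kriging error based on $S$ has covariance $v(x\mid S)$ with $Z(x)$. Hence $\operatorname{cov}\{Z(x),Y(x)-\bar\mu\}\ge V_N(x)$. Apply the Cauchy–Schwarz inequality and Theorem 2(i). ∎

*Corollary 3.* Rescale $Q$ so that $\Sigma^{-1}\preceq Q\preceq\chi\Sigma^{-1}$, where $\chi$ is the eigenvalue ratio. Then $Q\Sigma Q\preceq\chi Q$, so
$$\operatorname{var}\sum_k\frac{Q_{ik}}{Q_{ii}}Z(x^k)\le\frac{\chi}{Q_{ii}}\le\frac\chi{(\Sigma^{-1})_{ii}}=\chi\,v(x^i\mid X\setminus\{x^i\}).$$

Apply Theorems 2(i) and 3 conditionally on $x^i$, and then use Markov's inequality. With probability tending to one, more than half of the indices $i$ have both of the following properties:

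- every predictor of $Z(x^i)$ from $2N$ other runs has error variance at least $n^{-2\alpha/(d+1)-\eta/2}$;
- $v(x^i\mid X\setminus\{x^i\})\le n^{-\alpha+\eta/2}$.

At least half of the rows of $Q$ have at most $2N$ nonzero entries. An index in both sets gives the bound on $\chi$. ∎

### Appendix F: Proofs of Theorems 5 and 6

*Proof of Theorem 5.* A subgroup of order $n$ has $n$ characters, so two vectors in $\{0,\dots,\lfloor n^{1/d}\rfloor\}^d$ induce the same one. Their difference $k\ne0$ has $|k|_\infty\le n^{1/d}$, and $k\cdot p$ is constant modulo one on $X$.

Thus $\zeta=k\cdot(p-x)\bmod1$ does not depend on $p\in X$, and it is uniform when $x$ is uniform. Put $H=(8d)^{Nd}$. Outside a set of targets of volume at most $\epsilon$,
$$\operatorname{dist}(q\zeta,\mathbb Z)\ge\epsilon/(2H)\qquad\text{for all integers }1\le q\le H.$$

Fix such a target and a nonempty $S\subset X$ with $|S|\le N$. By Dirichlet's approximation theorem, some integer $1\le q\le H$ puts all the numbers $qk_j(p_j-x_j)$, for $p\in S$ and $j\le d$, within $1/(8d)$ of integers.

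Take a smooth function $g$ of period one with $g(t)=t$ for $|t|\le1/4$. For $p\in S$, the sum $\sum_jg\{qk_j(p_j-x_j)\}$ is congruent to $q\zeta$ and has modulus at most $1/8$. It therefore equals one number $z$ for all $p\in S$, with $\epsilon/(2H)\le|z|\le1/8$.

The function $f(y)=z-\sum_jg\{qk_j(y_j-x_j)\}$ vanishes on $S$ and equals $z$ at $x$. The weights of the kriging error thus satisfy $\sum_pw_pf(p)=z$. Expand $g$ in its rapidly convergent Fourier series, and apply Lemma 2(ii) to each term and to the constant. This gives
$$z^2\le C(N+1)(Hn^{1/d})^\alpha\,v(x\mid S),$$
and the theorem follows. ∎

*Proof of Theorem 6.* The construction is a displaced version of Smolyak's hierarchical differences. Put $M=\lfloor n^{1/(R+2d)}\rfloor$.

For $a\in\{0,1,\dots\}^d$, a *box of type $a$* is a product measure $\bigotimes_j\mu_j$ of the following form. If $a_j=0$, then $\mu_j=\delta_s$. If $a_j\ge1$, then $\mu_j=\delta_t-\delta_s$, where $s$ and $t$ share an $M$-adic interval of length $M^{-a_j}$. The integral of $Z$ against such a box has norm at most $CM^{-\alpha|a|/2}$.

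The *label* of a box records $a$ and, for each $j$, the $M$-adic intervals of length $M^{-a_j-1}$ that contain its endpoints. There are at most $M^{|a|+2d}$ labels of type $a$. Changing one factor at a time shows that two boxes with the same label differ by a sum of at most $2d$ boxes, each of a type $a'$ with $|a'|=|a|+1$.

We plant one box for each label with $|a|<R$. In each coordinate, group the $n$ strata into *slots* of $2^d$ consecutive strata. Each endpoint of each label requests its own slot inside its prescribed interval.

There are at most $2R^dn/M$ requests per coordinate, and those of a given type are spread evenly over their intervals. An $M$-adic interval $I$ with $|I|\ge M^{-R}$ therefore contains at most $2R^dn|I|/M$ requested intervals, counted with multiplicity. For large $n$, it contains at least $2^{-d-1}n|I|$ slots. Serving the requests from the shortest intervals to the longest thus succeeds.

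The planted box has its endpoints at the left ends of its slots. For each of its at most $2^d$ corners, create a row using unused strata of those slots. This row lies within $2^d/n$ of the corner. In total, $o(n)$ rows are prescribed and no stratum is repeated, so the rows extend to an LHD. The integral of $Z$ against a planted box is observed from at most $2^d$ runs, with error of norm at most $Cn^{-\alpha/2}$.

Now start from $\delta_x$, a box of type zero. Replace it by the planted box with the same label, and repeat on the boxes that make up the difference. After $R$ rounds, at most $(2d)^R$ planted boxes have been used. At most $(2d)^R$ boxes remain, each with $|a|=R$. The total error has norm at most $C(M^{-\alpha R/2}+n^{-\alpha/2})$. ∎
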